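# On Semi-supervised Estimation of Discrete Distributions under Several Missingness Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimax estimation of a joint probability mass function (pmf) on $K$ cells from $m$ complete samples and $n$ samples of each of several marginals. For a single marginal, Erol and Zheng showed that $n\gg m$ incomplete samples are, to first order, as good as knowing that marginal. Under $\chi^2$ loss on the whole simplex, we show that this equivalence holds if and only if one sampled marginal contains all the others. In general there are two regimes. For $m\ll n\ll m^2$ the minimax risk is $(K-\kappa+o(1))/m$, where $\kappa$ is the size of a smallest covering array for the sampled marginals. For $n\gg m^2$ it takes the known-marginal value $(K-\rho+o(1))/m$, where $\rho$ is the rank of the marginal constraints. For $d$ binary variables, any one of which may be missing, the two constants are $2^{d-1}$ and $1$. The same two constants govern smooth $f$-divergences when every cell has mass at least $\delta\gg1/m$, with the transition at $n\asymp m/\delta$.

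## I. Introduction

The minimax criterion [1] is a standard benchmark for pmf estimation. With complete samples, the exact risk is known under $l_2^2$ loss [2]. The first-order constant is known under KL divergence, $l_1$ loss, $\chi^2$ divergence and, away from the boundary of the simplex, smooth $f$-divergences [3]–[5]. For the divergences, this constant is proportional to the number of free parameters.

Complete samples are often far scarcer than incomplete ones. Erol, Sula and Zheng [6] and Erol and Zheng [7] studied $m$ samples of $(X,Y)$ together with $n\gg m$ samples of $X$. They found that the first-order risk is the same as if $p_X$ were known, so the count of free parameters falls to $|\mathcal X|(|\mathcal Y|-1)$. Related work treats Bayes estimation with aggregated counts [8] and high-probability rates for conditional pmfs [9]. The use of several known or sampled marginals is classical for contingency tables [10], [11], and its efficiency theory is developed in [12]–[14]. Those analyses are tied to a fixed underlying distribution and do not give the worst-case risk.

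We ask what happens to the result of [7] when the missing variable is not always the same one. One might expect every independent marginal constraint to remove one parameter once $n\gg m$. We show that the worst case behaves differently. Throughout $m\ll n\ll m^2$, the rank of the constraints is replaced by a covering array number, which can be exponentially smaller. The rank takes over for $n\gg m^2$. To our knowledge, neither the intermediate constant nor the second threshold has been identified before.

## II. Notations & Preliminaries

Limits are taken as $m\to\infty$, with $n=n(m)$ and the alphabets fixed. We write $a\ll b$ for $a=o(b)$, and $\wedge,\vee$ for minimum and maximum. Let $\mathcal Z=\mathcal X_1\times\dots\times\mathcal X_d$, with $k_i=|\mathcal X_i|\ge2$ and $K=|\mathcal Z|$. Elements of $\mathcal Z$ are called *cells*. The simplex of pmfs on $\mathcal Z$ is $\Delta$, and $\Delta_\delta=\{p\in\Delta:\min_zp(z)\ge\delta\}$.

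For $v\in\mathbb R^{\mathcal Z}$, put $v(C)=\sum_{z\in C}v(z)$ and $\|v\|_q^2=\sum_z v(z)^2/q(z)$. The marginal of $v$ on $S\subseteq\{1,\dots,d\}$ is $v_S$. The *add-one estimator* from $m$ samples with counts $N_z$ is $(N_z+1)/(m+K)$.

### A. $f$-divergences

The loss is
$$D_f(p\|q)=\sum_z q(z)f\Big(\frac{p(z)}{q(z)}\Big),$$
with the usual limiting convention when $q(z)=0$. We assume that $f:[0,\infty)\to\mathbb R$ is continuous and convex, that it is $C^2$ near $1$ with $f(1)=0$ and $f''(1)>0$, and that $f(t)e^{-ct}\to0$ as $t\to\infty$ for every $c>0$. Subtracting a multiple of $t-1$, we take $f'(1)=0$.

Put $c_f=f''(1)/2$. It equals $1$ for $\chi^2(p\|q)=\|p-q\|_q^2$, and $1/2$ for KL divergence in nats. It equals $1/2$ for the Le Cam divergence $\sum(p-q)^2/(p+q)$, and $1/4$ for the squared Hellinger distance $\sum(\sqrt p-\sqrt q)^2$.

Keeping a single term of $\chi^2$ gives an inequality that we use repeatedly:
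$$\frac{p(z)}{q(z)}+\frac{q(z)}{p(z)}\le2+\frac{\chi^2(p\|q)}{p(z)}.\tag{1}$$

### B. Missingness patterns

Fix a nonempty family $\mathcal S$ of nonempty proper subsets of $\{1,\dots,d\}$, called *patterns*. We observe $m$ i.i.d. samples $L^m$ from $p$ and, for each $S\in\mathcal S$, $n$ i.i.d. samples $U_S^n$ from $p_S$. All these datasets are independent. For $\mathcal P\subseteq\Delta$, the main problem is
$$R^f_{m,n}(\mathcal P)\triangleq\inf_{\hat q}\sup_{p\in\mathcal P}\mathbb E\,D_f\big(p\,\|\,\hat q(L^m,(U^n_S)_{S\in\mathcal S})\big),$$
where $\hat q$ takes values in $\Delta$. In the auxiliary problem $R^f_m(\mathcal P)$, the marginals $p_S$, $S\in\mathcal S$, are revealed exactly.

Since $D_f$ is convex in $q$, randomized estimators do not help. Incomplete samples can be simulated from the marginals, so $R^f_m\le R^f_{m,n}$. The setting of [7] is $d=2$, $\mathcal S=\{\{1\}\}$, with $\delta$ fixed.

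A *cylinder* is a set $\{z:z_S=x\}$ with $S\in\mathcal S$ and $x\in\prod_{i\in S}\mathcal X_i$. Let $\mathcal C$ be the family of cylinders, and let $\mathcal V$ be the span of their indicators. Note that $\mathcal V$ contains the constants. Define
$$\kappa\triangleq\min\{|H|:H\subseteq\mathcal Z\text{ meets every }C\in\mathcal C\},\qquad\rho\triangleq\dim\mathcal V.$$
Listed as rows, the cells of such an $H$ form a *covering array*: the columns of each pattern show every possible combination of values.

To compute $\rho$, choose a basis of functions on each $\mathcal X_i$ that contains the constant, and take products. This gives
$$\rho=\sum_{I}\prod_{i\in I}(k_i-1),\tag{2}$$
where $I$ runs over the sets, including $\emptyset$, that lie in some pattern.

## III. Results

### A. $\chi^2$ divergence

**Theorem 1.** On the whole simplex,
$$m\,R^{\chi^2}_{m,n}(\Delta)\longrightarrow\begin{cases}K-\kappa,& m\ll n\ll m^2,\\ K-\rho,& n\gg m^2,\end{cases}$$
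and $mR^{\chi^2}_m(\Delta)\to K-\rho$. The first limit is unchanged if any one of the marginals $p_S$ is also revealed exactly.

Two binary variables, each sampled separately, explain the threshold. Suppose that they agree except on two cells of mass about $\beta$. The marginals determine the difference of these two masses, but the incomplete samples measure it only to accuracy $n^{-1/2}$. The complete samples measure it to accuracy $\sqrt{\beta/m}$, which is better when $\beta\ll m/n$. Each of the two cells still costs a full parameter as long as $\beta\gg1/m$. Both conditions can hold exactly when $n\ll m^2$.

### B. $f$-divergences

**Theorem 2.** Let $\delta=\delta(m)$ satisfy $1/m\ll\delta\le1/(2K)$. Then
$$m\,R^f_{m,n}(\Delta_\delta)\longrightarrow\begin{cases}c_f(K-\kappa),& m\ll n\ll m/\delta,\\ c_f(K-\rho),& n\gg m/\delta,\end{cases}$$
and $mR^f_m(\Delta_\delta)\to c_f(K-\rho)$.

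For fixed $\delta$ the first range is empty, and for one pattern the second limit is the constant of [7]. Under KL loss, the covering array constant is also exact on a fixed class that puts no lower bound on individual cells.

**Theorem 3.** Fix $0<\alpha\le1/(4\kappa)$ and let $\mathcal M_\alpha=\{p\in\Delta:p(C)\ge\alpha\text{ for all }C\in\mathcal C\}$. If $m\ll n\ll m^2$, then
$$R^{\mathrm{KL}}_{m,n}(\mathcal M_\alpha)=\frac{K-\kappa}{2m}+o\Big(\frac1m\Big).$$

**Corollary 1.** Let $\nu=K-\kappa$ if $m\ll n\ll m^2$, and $\nu=K-\rho$ if $n\gg m^2$. For the KL, Le Cam and squared Hellinger losses,
$$c_f\,\nu-o(1)\le mR^f_{m,n}(\Delta)\le\nu+o(1).$$

### C. The two constants

**Theorem 4.** We have $\kappa\le\rho<K$, and $\kappa=\rho$ if and only if one pattern contains all the others. Hence this condition is necessary and sufficient for $R^{\chi^2}_{m,n}(\Delta)\sim R^{\chi^2}_m(\Delta)$ to hold along every sequence $n\gg m$.

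**Corollary 2 (any one variable may be missing).** Let $\mathcal S$ consist of all sets of size $d-1$. Then
$$K-\kappa=K\Big(1-\frac1{\min_ik_i}\Big),\qquad K-\rho=\prod_{i=1}^d(k_i-1).$$

The first value is the parameter count of [7], with $Y$ a variable of smallest alphabet and $X$ the remaining variables. So for $m\ll n\ll m^2$, all but one of the $d$ incomplete datasets can be discarded without changing the first-order minimax $\chi^2$ risk. For $n\gg m^2$ and binary variables, discarding them multiplies that risk by $2^{d-1}$.

**Corollary 3 (all pairs are sampled).** Let $d\ge3$, let every $k_i$ equal $k$, and let $\mathcal S$ consist of all pairs.

1. If $k=2$, then $\kappa=\min\{N:\binom{N-1}{\lceil N/2\rceil}\ge d\}$, which grows like $\log_2d$, whereas $\rho=1+d+\binom d2$.
2. If $d=k+1$ and $m\ll n\ll m^2$, then $\lim mR^{\chi^2}_{m,n}(\Delta)\le k^{k+1}-k^2$. Equality holds if and only if a projective plane of order $k$ exists.

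## IV. Proofs for Theorems

The lower bounds come from Lemma 1 and the upper bounds from Lemma 2, both proved in Section V. For a cylinder $C$, let $\hat u(C)$ be its empirical frequency in the incomplete dataset of its pattern. Then
$$\mathbb E\big(\hat u(C)-p(C)\big)^2\le p(C)/n.\tag{3}$$

### A. $\chi^2$ divergence

*Proof for Theorem 1.* The lower bounds follow from Lemma 1 with $\delta=0$, together with $R_m^f\le R_{m,n}^f$.

For the upper bounds, let $\nu$ be the claimed limit. Fix $\eta>0$ and put $\epsilon=K\eta/m$. Replace each sample, complete or not, by a uniformly distributed one, independently with probability $\epsilon$. The resulting data are distributed as under $p'=(1-\epsilon)p+\epsilon/K\in\Delta_{\eta/m}$. Since $p\le p'/(1-\epsilon)$, every $q\in\Delta$ satisfies
$$1+\chi^2(p\|q)\le(1-\epsilon)^{-2}\big(1+\chi^2(p'\|q)\big).$$
Therefore
$$\begin{aligned}mR^{\chi^2}_{m,n}(\Delta)&\le(1-\epsilon)^{-2}\,mR^{\chi^2}_{m,n}(\Delta_{\eta/m})+m\big((1-\epsilon)^{-2}-1\big)\\&\le\nu+2K\eta+o(1).\end{aligned}\tag{4}$$
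The last step of (4) is Lemma 2 with $\delta=\eta/m$, for which $n\gg m/\delta$ means $n\gg m^2$. Now let $\eta\to0$. The upper bound on $R_m^{\chi^2}$ follows by taking $n=m^3$. ∎

### B. $f$-divergences

*Proof for Theorem 2.* For large $m$ we have $\delta\vee(1/m)=\delta$. Lemmas 1 and 2, together with $R_m^f\le R_{m,n}^f$, then give matching bounds in each case. ∎

*Proof for Corollary 1.* The lower bound is Lemma 1 with $\delta=0$. All three losses satisfy $f(t)\le(t-1)^2$, so Theorem 1 gives the upper bound. ∎

*Proof for Theorem 3.* The lower bound is Lemma 1(a) with $\delta=0$.

For the upper bound, set aside two batches of $m_0=\lceil m^{7/8}\rceil$ complete samples. Let $A$ be the set of cells with frequency at least $m^{-1/4}$ in the first batch; it is nonempty for large $m$. Let $\bar p$ be the pmf obtained from $p$ by merging $A$ into one symbol, and let $p'=p(\cdot\mid A)$. We estimate these by $\bar q$ and $q'$, and combine the two into $\hat q$. The chain rule gives
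$$\mathrm{KL}(p\|\hat q)=\mathrm{KL}(\bar p\|\bar q)+p(A)\,\mathrm{KL}(p'\|q').\tag{5}$$
Condition on the first batch. Theorem 6, applied to the $m-2m_0$ remaining samples, gives an estimator $\bar q$ with risk at most $(K-|A|+o(1))/(2m)$.

By Hoeffding's inequality, outside an event of probability at most $2Ke^{-m^{3/8}/2}$,
$$p\ge\tfrac12m^{-1/4}\ \text{ on }A,\qquad p\le2m^{-1/4}\ \text{ off }A.\tag{6}$$
Assume (6), with $m$ large. Then $p(A)\ge1/2$, and $p'(C\cap A)\ge\alpha/2$ for every cylinder $C$. The sets $C\cap A$ are thus nonempty, and any set that meets them all has at least $\kappa$ cells.

Let $w$ be the empirical pmf of the second batch. Estimate $p'(C\cap A)$ by
$$\frac{\hat u(C)-w(C\setminus A)}{w(A)\vee\frac12}.$$
By (6), $w(C\setminus A)$ and $w(A)$ have variance at most $2Km^{-9/8}$. Hence this estimate has mean squared error $O(1/n+m^{-9/8})$. Because $p'(C\cap A)\ge\alpha/2$, condition (3) holds on the alphabet $A$ with some $n'\gg m$ in place of $n$.

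By Hoeffding's inequality again, at least $m-3m_0$ of the remaining samples fall in $A$, except with probability at most $2e^{-m^{3/4}/2}$. Given which samples fall in $A$, they are i.i.d. from $p'$. Apply Lemma 2(a) to the first $m-3m_0$ of them, with $\delta=m^{-1/4}/2$. For any fixed $\varepsilon>0$, this gives $q'$ with risk at most $(|A|-\kappa+\varepsilon+o(1))/(2m)$.

If too few samples fall in $A$, or some $C\cap A$ is empty, let $q'$ be uniform. In all cases $q'\ge c/m$ for a constant $c>0$, so its loss is $O(\log m)$. The exceptional events therefore contribute $o(1/m)$. Adding the two terms of (5) and letting $\varepsilon\to0$ finishes the proof. ∎

### C. The two constants

*Proof for Theorem 4.* The patterns are proper subsets, so (2) gives $\rho<K$.

Let $H$ meet every cylinder, with $|H|=\kappa$. By minimality, each $z\in H$ has a cylinder $C_z$ with $C_z\cap H=\{z\}$. The indicators of these cylinders are linearly independent, so $\kappa\le\rho$.

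If $\kappa=\rho$, they span $\mathcal V$, so $1=\sum_{z\in H}c_z1_{C_z}$ for some coefficients $c_z$. Evaluating on $H$ gives $c_z=1$. Hence the $C_z$ partition $\mathcal Z$, and every function in $\mathcal V$ is constant on each of them.

Let $S^*$ be the pattern of one $C_z$. Suppose that a pattern $S$ contains some $i\notin S^*$. Changing the $i$th coordinate of $z$ keeps it in $C_z$ but moves it out of its $S$-cylinder. The indicator of that cylinder is then nonconstant on $C_z$, a contradiction.

Conversely, if $S^*$ contains all the patterns, then $\kappa=\rho=\prod_{i\in S^*}k_i$. The last assertion follows from Theorem 1. ∎

*Proof for Corollary 2.* The value of $\rho$ follows from (2). Suppose that $k_d=\min_ik_i$, and write $\mathcal X_i=\{0,\dots,k_i-1\}$. The pattern that omits $d$ has $K/k_d$ disjoint cylinders, so $\kappa\ge K/k_d$.

The set $\{z:\sum_iz_i\equiv0\pmod{k_d}\}$ has exactly $K/k_d$ cells. It meets every cylinder, because each $\mathcal X_i$ contains all residues modulo $k_d$. ∎

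*Proof for Corollary 3.* Part 1 follows from (2) and Theorem 8(i).

For part 2, each pair has $k^2$ disjoint cylinders, so $\kappa\ge k^2$. A set of $k^2$ cells that meets every cylinder meets each of them exactly once. Now apply Theorem 8(ii) and Theorem 1. ∎

## V. Supplementary Results

**Lemma 1.** Let $0\le\delta=\delta(m)\le1/(2K)$, and put $\delta^*=\delta\vee(1/m)$.

(a) If $m\ll n\ll m/\delta^*$, then
$$\liminf mR^f_{m,n}\big(\Delta_\delta\cap\mathcal M_{1/(4\kappa)}\big)\ge c_f(K-\kappa).$$
This remains true if one marginal $p_{S_0}$, $S_0\in\mathcal S$, is revealed.

(b) $\liminf mR^f_m(\Delta_\delta)\ge c_f(K-\rho)$.

*Proof.* In each case we choose a pmf $p_0$ with $m\min_zp_0(z)\to\infty$, and a space $W$ of zero-sum perturbations. We then show that every dimension of $W$ costs $c_f/m$.

For (b), let $p_0$ be uniform and let $W=\mathcal V^\perp$. Then $\dim W=K-\rho$, and $v_S=0$ for all $v\in W$ and $S\in\mathcal S$.

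For (a), let $H$ meet every cylinder, with $|H|=\kappa$. Put $\beta=\sqrt{\delta^*m/n}$, so that $\delta^*\ll\beta\ll m/n\ll1$. Let $p_0=\beta$ off $H$, and spread the remaining mass evenly on $H$. For large $m$, every cylinder then has $p_0(C)\ge1/(2\kappa)$.

For each $z\notin H$, choose $\phi(z)\in H$ that agrees with $z$ on $S_0$. Let $W$ consist of the vectors
$$v=\sum_{z\notin H}c_z\,(1_z-1_{\phi(z)}).$$
Then $\dim W=K-\kappa$ and $v_{S_0}=0$. Moreover $\|v\|_{p_0}^2\ge\beta^{-1}\sum c_z^2$, while
$$\|v_S\|^2_{(p_0)_S}\le2\kappa\Big(\sum_z|v(z)|\Big)^2\le8K^2\sum c_z^2.$$
Thus, uniformly on $W$,
$$\frac nm\sum_{S\in\mathcal S}\|v_S\|^2_{(p_0)_S}\le8K^2|\mathcal S|\,\frac{n\beta}m\,\|v\|^2_{p_0}=o(1)\,\|v\|_{p_0}^2.\tag{7}$$

We now treat both cases together. Let $v_1,\dots,v_\nu$ be a basis of $W$ that is orthonormal for $\|\cdot\|_{p_0}$. Fix $T>0$ and put
$$p_\theta=p_0+m^{-1/2}\sum_j\theta_jv_j,\qquad\theta\in[-T,T]^\nu.$$
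Every vector $v$ satisfies
$$|v(z)|/p_0(z)\le\|v\|_{p_0}\big/\sqrt{\min p_0}.\tag{8}$$
Hence $p_\theta/p_0\to1$ uniformly, and for large $m$ all the $p_\theta$ lie in the stated class. The revealed marginals do not depend on $\theta$.

The Fisher information about $\theta_j$ in the complete samples is $\|v_j\|^2_{p_\theta}=1+o(1)$. In case (a) the incomplete samples add $\frac nm\sum_S\|(v_j)_S\|^2_{(p_\theta)_S}$, which is $o(1)$ by (7).

Given an estimator $\hat q$, let $p_{\hat\theta}$ be its $\|\cdot\|_{p_0}$-projection onto the convex set $\{p_\theta\}$. Then
$$|\hat\theta-\theta|^2\le m\|\hat q-p_\theta\|_{p_0}^2\wedge4\nu T^2.$$
So some $q'$ on the segment from $p_\theta$ to $\hat q$ has $m\|q'-p_\theta\|^2_{p_0}=|\hat\theta-\theta|^2$. By (8), $q'/p_0\to1$ uniformly. Therefore
$$mD_f(p_\theta\|\hat q)\ge mD_f(p_\theta\|q')=(c_f+o(1))\,|\hat\theta-\theta|^2.\tag{9}$$
In (9) we use convexity in the second argument, and then the expansion of $f$ at $1$.

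Give the $\theta_j$ independent priors as in Theorem 5, and apply that theorem to each coordinate conditionally on the others. The Bayes risk, multiplied by $m$, is at least $c_f\nu/(1+\pi^2/T^2)-o(1)$. Let $T\to\infty$. ∎

The next lemma does not use the product structure. In it, $\mathcal Z$ is any set of $K$ cells and $\mathcal C$ is any nonempty family of nonempty subsets. We define $\kappa$ as before, and $\rho$ is the rank of the indicators of $\mathcal C\cup\{\mathcal Z\}$.

**Lemma 2.** Let $\delta\ge\eta/m$ for a fixed $\eta>0$, and suppose that $D_f=\chi^2$ or $m\delta\to\infty$. Let $\hat u(C)$, $C\in\mathcal C$, be estimates that are independent of $L^m$ and satisfy (3). Assume one of the following:

(a) $n\gg m$ and $\nu=K-\kappa$;

(b) $n\gg m/\delta$ and $\nu=K-\rho$.

Then for every $\varepsilon>0$ there are a constant $c>0$ and an estimator $\hat q\ge c/m$ such that
$$m\,\mathbb ED_f(p\|\hat q)\le c_f\nu+\varepsilon+o(1),$$
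uniformly over $p\in\Delta_\delta$ and over the laws of $\hat u$ allowed by (3).

*Proof.* We select some of the estimated masses and impose them as exact constraints. The selection ensures that their errors can be absorbed by a negligible change in $p$. It suffices to argue along an arbitrary sequence of pmfs $p\in\Delta_\delta$ and laws of $\hat u$.

*Step 1: selecting the constraints.* Fix $\gamma\in(0,1/2)$, and reserve $\lceil\gamma m\rceil$ complete samples as a pilot. Put $C_1=\mathcal Z$ and $\hat u(\mathcal Z)=1$.

In case (b), let $J=\{1,\dots,\rho\}$. Choose $C_2,\dots,C_\rho\in\mathcal C$ so that the indicators of $C_1,\dots,C_\rho$ are linearly independent.

In case (a), let $a_0$ be the add-one estimator of the pilot. Order the cells as $z_1,\dots,z_K$ by decreasing $a_0$, and call the first cell of a set its *leader*. Let $J$ index the cells that lead some member of $\mathcal C\cup\{\mathcal Z\}$. The leaders meet every member of $\mathcal C$, so $|J|\ge\kappa$. For each $j\in J\setminus\{1\}$, choose one $C_j\in\mathcal C$ led by $z_j$. Then
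$$z_j\in C_j\subseteq\{z_j,\dots,z_K\}\qquad(j\in J),\tag{10}$$
so the indicators of the $C_j$ are again linearly independent.

In both cases the polytope
$$\mathcal Q=\{q\in\Delta:q(C_j)=\hat u(C_j)\text{ for all }j\in J\}$$
has dimension at most $\nu$. Let $\check q$ be the estimator of Lemma 3 for $\mathcal Q$, computed from the $m_1=m-\lceil\gamma m\rceil$ other samples. If $\mathcal Q$ is empty, let $\check q$ be uniform.

*Step 2: absorbing the errors.* Put $e_j=\hat u(C_j)-p(C_j)$. We construct a vector $h$, determined by $p$, the pilot and $\hat u$, such that $h(C_j)=e_j$ for all $j\in J$ and
$$m\|h\|_p^2\to0\quad\text{in probability}.\tag{11}$$

In case (b), take the solution of least Euclidean norm. It is a fixed linear function of $e$, so (3) gives $\mathbb E\,m\|h\|_p^2=O(m/(n\delta))\to0$.

In case (a), take $h$ supported on the leaders. By (10) the equations are triangular:
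$$h(z_j)=e_j-\sum_{i\in J,\ i>j,\ z_i\in C_j}h(z_i).$$
Backward induction gives $|h(z_j)|\le2^{K-j}\max_{i\in J,\,i\ge j}|e_i|$.

Let $b_0=2+m\chi^2(p\|a_0)/\eta$. Lemma 3 with $\mathcal Q=\Delta$ gives $\mathbb Eb_0\le2+K/(\gamma\eta)$. By (1), the ratio $p/a_0$ lies between $1/b_0$ and $b_0$, so $p(z_i)\le b_0^2\,p(z_j)$ whenever $i\ge j$. By (10), it follows that $p(C_i)\le Kb_0^2\,p(z_j)$ for $i\in J$, $i\ge j$. Now (3) yields
$$\mathbb E\big[m\|h\|_p^2\,\big|\,\text{pilot}\big]\le4^KK^3\,b_0^2\,\frac mn.$$
Since $b_0$ is bounded in probability, (11) follows.

*Step 3: the truncated risk.* By (11), there is a sequence $\epsilon_m\to0$ such that $m\|h\|_p^2\le\epsilon_m$ with probability tending to one. Condition on a pilot and a value of $\hat u$ in this event. For large $m$ we have $|h|\le p\sqrt{\epsilon_m/\eta}\le p/2$. Hence $\tilde p=p+h$ lies in $\mathcal Q$, and $\tilde p\ge p/2$. Also
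$$\chi^2\big(\tilde p^{\otimes m_1}\|p^{\otimes m_1}\big)=(1+\|h\|_p^2)^{m_1}-1\le e^{\epsilon_m}-1,$$
so the total variation distance between these two sample laws tends to zero.

Fix $T>0$. If $m\chi^2(\tilde p\|q)\le T$, then (1) gives $p/q\le4+4T/\eta$, and hence $m\|h\|_q^2=o(1)$. The triangle inequality for $\|\cdot\|_q$ shows that, uniformly in $q\in\Delta$,
$$m\chi^2(p\|q)\wedge T\le\big(m\chi^2(\tilde p\|q)\wedge T\big)+o(1).$$
Take $q=\check q$. Both sides are bounded, so changing the law of the $m_1$ samples from $p$ to $\tilde p$ costs $o(1)$ in expectation. Lemma 3 then gives
$$\limsup\mathbb E\big[m\chi^2(p\|\check q)\wedge T\big]\le\frac\nu{1-\gamma}\qquad\text{for every }T.\tag{12}$$

If $m\delta\to\infty$, then (1) shows that $p/q\to1$ uniformly on $\{m\chi^2(p\|q)\le T/c_f\}$. On that set $D_f=(c_f+o(1))\chi^2$. Under either hypothesis on $f$, we conclude that
$$\limsup\mathbb E\big[mD_f(p\|\check q)\wedge T\big]\le\frac{c_f\nu}{1-\gamma}\qquad\text{for every }T.\tag{13}$$

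*Step 4: removing the truncation.* Let $a$ be the add-one estimator of all $m\ge K$ complete samples, so that $a\ge1/(2m)$. Fix $T_0>0$, and put $b=2+T_0/\eta$ and $\Lambda=(b+1)^2T_0$. Define
$$\hat q=\begin{cases}\check q,&m\chi^2(a\|\check q)\le\Lambda,\\ a,&\text{otherwise.}\end{cases}$$
By (1), $\hat q\ge a/(2+2\Lambda)$, which gives the bound $\hat q\ge c/m$.

Let $E$ be the event that $\check q$ is rejected. Suppose that $m\chi^2(p\|a)$ and $m\chi^2(p\|\check q)$ are both at most $T_0$. Then (1) gives $a/\check q\le b^2$, and
$$\|a-\check q\|_{\check q}\le b\,\|a-p\|_a+\|p-\check q\|_{\check q}\le\sqrt{\Lambda/m},$$
so $E$ does not occur. Markov's inequality, Lemma 3 and (12) therefore give $\limsup\mathbb P(E)\le3K/T_0$. For every $T$,
$$\mathbb E\,mD_f(p\|\hat q)\le\mathbb E\big[mD_f(p\|\check q)\wedge T\big]+\frac{M_\Lambda}T+\sqrt{M_0\,\mathbb P(E)}.\tag{14}$$
In (14), the second term bounds the excess over $T$ outside $E$, by Lemma 4 applied to $\hat q$. The third bounds the loss on $E$, by Cauchy–Schwarz and Lemma 4 applied to $a$.

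Let $m\to\infty$ and then $T\to\infty$. By (13), the upper limit of the left side of (14) is at most $c_f\nu/(1-\gamma)+\sqrt{3KM_0/T_0}$. Choose $\gamma$ small and $T_0$ large. ∎

The last two lemmas are technical tools. The proof of the first combines the shrinking argument for universal portfolios [15], [16] with a leave-one-out argument as in [17]. For $\mathcal Q=\Delta$ it is the add-one bound of [5]. KL bounds of the same order for mixture families appear in [18].

**Lemma 3.** Let $\mathcal Q\subseteq\Delta$ be compact and convex, of dimension $\nu\ge0$, and let $\mu$ be the uniform distribution on $\mathcal Q$. Define
$$\check q(z\mid z^m)=\frac{\int q(z)\prod_{i=1}^mq(z_i)\,\mu(dq)}{\int\prod_{i=1}^mq(z_i)\,\mu(dq)},$$
and let $\check q$ be uniform when the denominator vanishes. Then $\mathbb E\chi^2(p\|\check q)\le\nu/(m+1)$ for every $p\in\mathcal Q$.

*Proof.* Fix $z_1,\dots,z_{m+1}$ in the support of $p$, and put $F(q)=\prod_{i=1}^{m+1}q(z_i)$. Since $F(p)>0$, we have $\int F\,d\mu>0$. For $0\le t<1$, the map $q\mapsto(1-t)q+tp$ sends $\mathcal Q$ into itself and scales volume by $(1-t)^\nu$. Thus
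$$(1-t)^\nu\int F\big((1-t)q+tp\big)\,\mu(dq)\le\int F\,d\mu,$$
with equality at $t=0$. Differentiate at $t=0$ and divide by $\int F\,d\mu$ to obtain
$$\sum_{i=1}^{m+1}\frac{p(z_i)}{\check q\big(z_i\mid(z_j)_{j\ne i}\big)}\le m+1+\nu.$$
When the $z_i$ are i.i.d. from $p$, each summand has expectation $1+\mathbb E\chi^2(p\|\check q)$. ∎

**Lemma 4.** Let $m\ge K$ and $p\in\Delta_{\eta/m}$, and let $a$ be the add-one estimator of $L^m$. For every $\Lambda\ge0$ there is a finite $M_\Lambda$, depending only on $\Lambda,\eta,K,f$, with the following property. Every random pmf $q$ with $m\chi^2(a\|q)\le\Lambda$ satisfies $\mathbb E\big[(mD_f(p\|q))^2\big]\le M_\Lambda$.

See Appendix B for the proof.

## VI. Conclusion

With several missingness patterns, the worst-case value of incomplete samples has two thresholds. For $m\ll n\ll m^2$ they remove $\kappa-1$ of the $K-1$ parameters, where $\kappa$ is a covering array number. For $n\gg m^2$ they remove all $\rho-1$ parameters that the marginals determine.

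We have not determined the risk in the critical window $n\asymp m^2$. On the whole simplex our constants are exact for $\chi^2$. Corollary 1 leaves a factor of $2$ there for the KL and Le Cam losses, and a factor of $4$ for squared Hellinger loss.

## Appendix A. Supplementary Results (Cont'd)

**Theorem 5 (van Trees inequality, [19]).** Let $P_t$, $|t|\le T$, be strictly positive pmfs on a finite set, continuously differentiable in $t$, with Fisher information at most $I$. If $t$ has prior density $T^{-1}\cos^2(\pi t/(2T))$, then every estimator satisfies
$$\mathbb E(\hat t-t)^2\ge\frac1{I+\pi^2/T^2}.$$

**Theorem 6 ([3]).** On a fixed alphabet of size $k$, the minimax KL risk over the whole simplex, given $m$ i.i.d. samples, is $(k-1+o(1))/(2m)$.

**Theorem 7 (Chernoff, Bernstein and Hoeffding bounds, [20]).** Let $N$ be binomial with $m$ trials and mean $\lambda>0$. For $s>0$,
$$\mathbb P(N\le\lambda-s)\le e^{-s^2/(2\lambda)},\qquad\mathbb P(N\ge\lambda+s)\le e^{-s^2/(2\lambda+2s/3)},$$
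and $\mathbb P(|N-\lambda|\ge s)\le2e^{-2s^2/m}$.

**Theorem 8.**

(i) ([21], [22]) Let $N\ge4$. An $N\times d$ binary array in which every two columns show all four pairs of values exists if and only if $d\le\binom{N-1}{\lceil N/2\rceil}$.

(ii) ([23]) A $k^2\times(k+1)$ array on $k$ symbols in which every two columns show each pair of values exactly once exists if and only if there is a projective plane of order $k$.

## Appendix B. Omitted Proofs

### A. Proof for Lemma 4

For $s\ge1$, let
$$B(s)=\sup\{f(t)/(t-1)^2:0\le t\le s,\ t\ne1\}.$$
By the assumptions on $f$, $B(s)$ is finite, and $B(s)=O(e^{cs})$ for every $c>0$.

Put $G=\max_zp(z)/a(z)$ and $b=2+2\Lambda$. Since $a\ge1/(2m)$, inequality (1) gives $a/q\le b$, and hence $p/q\le bG$. Therefore
$$mD_f(p\|q)\le B(bG)\,m\|p-q\|_q^2\le B(bG)\big(2bG\,m\|p-a\|_p^2+2\Lambda\big).\tag{15}$$
By Hölder's inequality, it suffices to bound all moments of $G$, $B(bG)$ and $m\|p-a\|_p^2$, uniformly in $m$ and $p$.

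Fix a cell $z$ with count $N$, and put $\lambda=mp(z)\ge\eta$. Then $p(z)/a(z)\le2\lambda/(N+1)$. For $s\ge4$, this exceeds $s$ only if $\lambda>s/2$ and $N<\lambda/2$. By Theorem 7, that has probability at most $e^{-\lambda/8}\le e^{-s/16}$. Thus $\mathbb P(G>s)\le Ke^{-s/16}$, which bounds the moments of $G$ and of $B(bG)$.

Finally,
$$\frac{m\,(p(z)-a(z))^2}{p(z)}=\frac{m\,(N+1-\lambda-Kp(z))^2}{(m+K)^2\,p(z)}\le\frac{(|N-\lambda|+K)^2}{\lambda}.$$
Since $\lambda\ge\eta$, Theorem 7 gives
$$\mathbb P\big(|N-\lambda|\ge s\sqrt\lambda\big)\le2\exp\Big(-\frac{s^2}{2+2s/(3\sqrt\eta)}\Big).$$
This bounds the moments of $m\|p-a\|_p^2$ in terms of $\eta$ and $K$. The lemma now follows from (15). ∎
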